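\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\uv}{\mathbf{e}}

\title{Projected methods for the general Tikhonov-Morozov equations\\
converge at the conjugate gradient rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized Krylov subspace method, which solves the Tikhonov
equations together with Morozov's discrepancy principle in a subspace and then
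adds the residual to that subspace. The regularizer is convex with a bounded
Lipschitz Hessian, and the Tikhonov functional is strongly convex. This includes
general form Tikhonov regularization with a singular regularization matrix. We
prove that, with exact arithmetic and exact projected solves, the error after
$k\ge k_0$ steps is at most
$\big((\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)\big)^{k-k_0}$. Here $\kappa_*$ is
the condition number of the Hessian at the unknown solution and parameter, or $2$
if that is larger. The factor is sharp, and the delay $k_0$ depends neither on the
tolerance nor explicitly on the dimension. With a safeguard on the parameter,
$k_0$ is the square root of a global condition number times two logarithms. Near
the solution, one full Newton step per subspace gives the same factor.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$, and let $b\in\R^m$ be data whose error has known size
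$\varepsilon$. Tikhonov regularization replaces the ill-posed system $Ax=b$ by
\begin{equation}\label{eq:tik}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\alpha\Psi(x).
\end{equation}
The choice $\Psi(x)=\frac12\|x\|^2$ is the standard form and
$\Psi(x)=\frac12\|Lx\|^2$ is the general form. Morozov's discrepancy principle
\cite{morozov} selects the parameter $\alpha_*$ for which the minimizer $x_*$
has residual $\varepsilon$. The pair $(x_*,\alpha_*)$ is then a root of
\begin{equation}\label{eq:tm}
\left\{\begin{aligned}
F_1(x,\alpha)&=A^T(Ax-b)+\alpha\nabla\Psi(x),\\
F_2(x)&=\tfrac12\|Ax-b\|^2-\tfrac12\varepsilon^2 .
\end{aligned}\right.
\end{equation}

Schenkels and Vanroose \cite{sv} apply Newton's method to this system in growing
Krylov subspaces. The aim is to obtain $x_*$ and $\alpha_*$ in a single run,
without solving \eqref{eq:tik} for many parameters. They use the standard form,
for which the same Krylov subspace serves every $\alpha$. A matrix $L$ has to be
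removed first by applying its inverse or a pseudoinverse.

When this is too expensive, or when $\Psi$ is not quadratic, one can expand the
subspace by the current residual $F_1(x_k,\alpha_k)$. This is the generalized
Krylov subspace (GKS) method \cite{lrv}, and it also underlies the projected
Newton method of \cite{cv}. Every basis vector now belongs to a different
parameter. The subspace is no longer a Krylov subspace, and the polynomial
arguments for the conjugate gradient (CG) method do not apply. The residual also
contains a term proportional to $\alpha_k-\alpha_*$, which can be of the same
order as the error itself. It is therefore not clear how much the search for the
parameter costs.

In this paper we show that it costs only an additive number of steps. Suppose
that $\Psi$ is convex with a bounded Lipschitz Hessian, that \eqref{eq:tik} is
strongly convex, and that the projected problems are solved exactly. We prove that
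the relative error in $x$ and $\alpha$ satisfies
\begin{equation}\label{eq:main}
E_k\le\rho_*^{\,k-k_0}\quad(k\ge k_0),\qquad
\rho_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.
\end{equation}
Here $\kappa_*$ is the condition number of $A^TA+\alpha_*\nabla^2\Psi(x_*)$, or
$2$ if that is larger. For the general form, $\rho_*$ is the factor in the
classical bound for CG when $\alpha_*$ is given in advance. A tolerance $\tau$ is
reached after about $k_0+\frac12\sqrt{\kappa_*}\log(1/\tau)$ steps, and $k_0$ does
not depend on $\tau$. To our knowledge, no accelerated rate was known for GKS with
a changing parameter outside the standard form.

In section~\ref{sec:system} we prove a global accelerated rate. In
section~\ref{sec:cg} we obtain the exact factor $\rho_*$, and \eqref{eq:main} for
GKS started from a subspace in which the discrepancy can be met. We also show that
near the solution one Newton step per subspace is enough, which addresses a
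question raised in \cite{sv}. In section~\ref{sec:safe} we add a safeguard that
allows a start from zero. For the general form it gives
$k_0=O(\sqrt{\kappa_*}\log^2\Gamma)$, where $\Gamma$ bounds a few scale-free
ratios of the data. Earlier work is discussed in section~\ref{sec:ref}. The
examples in section~\ref{sec:ex} show that $\rho_*$ is sharp and that a start with
LSQR can be exponentially slower than the safeguard. Section~\ref{sec:concl} lists
what remains open.

\section{Tikhonov-Morozov system}\label{sec:system}

\subsection{Assumptions and scaling}
We work in exact arithmetic and assume the following.
\begin{enumerate}
\item[(A1)] $\Psi$ is convex and twice differentiable, $\Psi\ge\Psi(0)=0$,
$\|\nabla^2\Psi\|\le\ell$, and $\nabla^2\Psi$ has Lipschitz constant $\nu$.
\item[(A2)] The system \eqref{eq:tm} has a root $(x_*,\alpha_*)$ with
$\alpha_*>0$ and $\Psi_*:=\Psi(x_*)>0$.
\item[(A3)] $T:=F_2+\alpha_*\Psi$ is strongly convex with modulus $\mu>0$.
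\end{enumerate}
Let $H=\nabla^2T(x_*)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and set
\[
\kappa_*=\max\{2,\lambda_1/\lambda_n\},\qquad M=\|A\|^2+\alpha_*\ell,\qquad
\kappa=M/\mu .
\]
For the general form we take $\ell=\|L\|^2$, $\nu=0$ and $\mu=\lambda_n$. Then
(A3) says that $A$ and $L$ have no common null vector, and $\kappa\le2\kappa_*$.
We measure the error by
\[
E(x,\alpha)=\frac{\|x-x_*\|}{\|x_*\|}+\frac{|\alpha-\alpha_*|}{\alpha_*},
\]
and we let $\Gamma$ be any number with
\[
\Gamma\ge\max\left\{\kappa,\ \frac{M\|x_*\|^2}{\alpha_*\Psi_*},\
\frac{\|b\|^2}{\alpha_*\Psi_*},\ \frac{\alpha_*\nu\|x_*\|}{M}\right\}.
\]
The second entry is at least $2$. Throughout, $C$ denotes absolute constants. We
write $X\lesssim Y$ or $X=O(Y)$ in the proofs if $\|X\|\le\Gamma^CY$. A quantity
is called \emph{small} if it is at most $\Gamma^{-C}$ for a sufficiently large
$C$. None of these constants depends on $m$, $n$ or the iteration index.

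The algorithms below and the quantities $E$, $\kappa$, $\kappa_*$ and $\Gamma$ are
invariant under rescaling of $x$, of $(A,b,\varepsilon)$ and of $\Psi$. In the
general proofs we therefore take
\[
\alpha_*=M=\|x_*\|=1 .
\]
With $a:=\nabla F_2(x_*)=-\nabla\Psi(x_*)$ we then have
\begin{equation}\label{eq:scale}
\mu=1/\kappa,\qquad \|b\|^2,\ \nu\le\Gamma,\qquad
1\ge\|a\|\ge-a^Tx_*\ge\Psi_*\ge1/\Gamma .
\end{equation}
Since $x_*$ minimizes $T$ and $T(x_*)=\Psi_*$, we have $F_2(0)>0$, hence
$\varepsilon<\|b\|$, and
\begin{equation}\label{eq:feas}
F_2(x)\le0\ \Longrightarrow\ \Psi(x)\ge\Psi_* .
\end{equation}
We also use $t=1/\alpha$ and $\Lg_t=\Psi+tF_2$. The gradient
$\nabla\Lg_t=tF_1(\cdot,\alpha)$ has Lipschitz constant
$\ell+t\|A\|^2\le\max\{1,t\}$, and $\Lg_t$ is strongly convex with modulus
$\mu\min\{1,t\}$.

\subsection{Projected system}
Let $\V$ be a subspace with orthogonal projector $P$. We write $x_\V(\alpha)$ for
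the minimizer of \eqref{eq:tik} over $\V$, which is continuous in $\alpha>0$. A
solution of
\begin{equation}\label{eq:ptm}
x\in\V,\qquad\alpha>0,\qquad PF_1(x,\alpha)=0,\qquad F_2(x)=0
\end{equation}
is called a \emph{Morozov pair} of $\V$. We call $\V$ \emph{admissible} if it
contains a point $z$ with $F_2(z)<0$.

\begin{lemma}\label{lem:pair}
A subspace has a Morozov pair $(x,\alpha)$ if and only if it is admissible. The
pair is unique, and $x$ minimizes $\Psi$ over $\V\cap\{F_2\le0\}$. For $z$ as
above,
\begin{equation}\label{eq:range}
|F_2(z)|/\Psi(z)\le\alpha\le F_2(0)/\Psi_* .
\end{equation}
In the scaled variables, $\delta(\V):=\Psi(x)-\Psi_*$ satisfies
$\frac\mu2\|x-x_*\|^2\le\delta(\V)\le\|b\|^2/(2\alpha)$. If $\delta(\V)\le1$, then
$E(x,\alpha)\lesssim\sqrt{\delta(\V)}$.
\end{lemma}
\begin{proof}
Let $\V$ be admissible. As $T$ is coercive, $\Psi$ has a minimizer over
$\V\cap\{F_2\le0\}$, and Slater's condition gives a multiplier $t\ge0$. If $t=0$,
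the minimizer would minimize $\Psi$ over $\V$, which contradicts \eqref{eq:feas}.
So $t>0$ and \eqref{eq:ptm} holds.

Conversely, if \eqref{eq:ptm} holds, then $x$ is the unique minimizer of $\Lg_t$
over $\V$, and hence of the constrained problem. By convexity,
\begin{equation}\label{eq:radial}
\nabla\Psi(x)^Tx\ge\Psi(x)\ge\Psi_* .
\end{equation}
Thus $P\nabla\Psi(x)\ne0$. It follows that $\alpha$ is unique and that
$P\nabla F_2(x)\ne0$, so $\V$ is admissible.

Taking $y=z$ and $y=0$ in $\alpha\Psi(x)\le F_2(y)+\alpha\Psi(y)$ gives
\eqref{eq:range} and the upper bound on $\delta(\V)$. The lower bound follows from
$\delta(\V)=T(x)-T(x_*)$. Finally, $F_1=\nabla T+(\alpha-1)\nabla\Psi$ and
$x^TF_1=0$. With \eqref{eq:radial} this gives
$|\alpha-1|\Psi_*\le\|x-x_*\|\,\|x\|$, which proves the last statement.
\end{proof}

The method we analyse is algorithm~\ref{alg:gks}. If $AV$ and $A^TAV$ are stored
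for a basis $V$ of $\V_k$, a step needs one product with $A$ and one with $A^T$.
For the general form the same holds for $L$.

\begin{algorithm}[ht]
\caption{GKS with the discrepancy principle}\label{alg:gks}
\begin{algorithmic}[1]
\State Choose an admissible subspace $\V_0$.
\For{$k=0,1,\dots$}
\State Compute the Morozov pair $(x_k,\alpha_k)$ of $\V_k$.
\State $\V_{k+1}=\V_k+\spn\{F_1(x_k,\alpha_k)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A global rate}
We start with a fixed parameter, where acceleration by subspace minimization is
well known; see for example \cite{dt,kdg}. We will use that if $\V\subset\V'$,
$g\in\V'$ and $g\perp\V$, then every $y$ satisfies
\begin{equation}\label{eq:bessel}
|g^Ty|^2\le\|g\|^2\big(\dist(y,\V)^2-\dist(y,\V')^2\big).
\end{equation}

\begin{lemma}\label{lem:fixed}
Let $\Lg$ be strongly convex with modulus $\mu'$ and have a $\Lambda$-Lipschitz
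gradient. Let $x_j$ minimize $\Lg$ over $\V_j$, where $\V_0\subset\V_1\subset\cdots$
and $g_j=\nabla\Lg(x_j)\in\V_{j+1}$. Then
\[
\|g_k\|^2\le4\Lambda\,(\Lg(0)-\min\Lg)\exp\big(-\tfrac k2\sqrt{\mu'/\Lambda}\big).
\]
\end{lemma}
\begin{proof}
Let $y$ minimize $\Lg$. Put $\delta_j=\Lg(x_j)-\Lg(y)$, $R_j=\dist(y,\V_j)$ and
$\Phi_j=\delta_j+\frac{\mu'}2R_j^2\le2\delta_j$. Convexity and $g_j\perp\V_j$ give
$\delta_j\le-g_j^Ty$. A gradient step gives
$\|g_j\|^2\le2\Lambda(\delta_j-\delta_{j+1})$. By \eqref{eq:bessel},
\[
\tfrac14\Phi_j^2\le2\Lambda(\delta_j-\delta_{j+1})(R_j^2-R_{j+1}^2)
\le\frac{\Lambda}{\mu'}(\Phi_j-\Phi_{j+1})^2 .
\]
So $\Phi_{j+1}\le(1-\frac12\sqrt{\mu'/\Lambda})\Phi_j$, and
$\|g_k\|^2\le2\Lambda\Phi_k$ finishes the proof.
\end{proof}

For Morozov pairs a gradient step may violate the discrepancy equation, so the
descent inequality used above is not available. We show that a step with little
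progress must multiply the projected gradient of $F_2$ by a fixed factor, once a
threshold is added to its norm. This cannot happen often.

\begin{theorem}\label{thm:global}
Assume (A1)--(A3). Let $\V_0\subset\V_1\subset\cdots$ be admissible, with Morozov
pairs $(x_j,\alpha_j)$ such that $F_1(x_j,\alpha_j)\in\V_{j+1}$. If
$1/r\le\alpha_j/\alpha_*\le r$ for all $j$, then
\[
\Psi(x_k)-\Psi_*\le\frac{2r\|b\|^2}{\alpha_*}
\exp\left(-\frac{k}{60\,r^{3/2}\sqrt\kappa}\right).
\]
\end{theorem}
\begin{proof}
Let $P_j$ project onto $\V_j$. Put $t_j=1/\alpha_j$, $g_j=\nabla\Lg_{t_j}(x_j)$,
$\delta_j=\delta(\V_j)$, $R_j=\dist(x_*,\V_j)$ and
$\Phi_j=\delta_j+\frac\mu2R_j^2$. The sequences $\delta_j$ and $R_j$ do not
increase. By lemma~\ref{lem:pair}, $\Phi_j\le2\delta_j\le\bar\Phi:=r\|b\|^2$. We
may assume that $\Phi_k>0$. Define
\[
p_j=\|P_j\nabla F_2(x_j)\|,\qquad q_j=\|P_{j+1}\nabla F_2(x_j)\|\ge p_j,\qquad
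\sigma_j=\sqrt{2r(\delta_j-\delta_{j+1})}.
\]

On the set $\{F_2=0\}$ every $\Lg_t$ equals $\Psi$. Convexity of $\Lg_{t_j}$ and
$g_j\perp\V_j$ therefore give $\delta_j\le-g_j^Tx_*$. With
$d_j=\log(\Phi_j/\Phi_{j+1})$ we have $\Phi_j-\Phi_{j+1}\le d_j\Phi_j$, so
\eqref{eq:bessel} implies $d_j>0$ and
\begin{equation}\label{eq:glow}
\|g_j\|^2\ge\frac{\mu\Phi_j}{8d_j},\qquad \sigma_j^2\le2rd_j\Phi_j .
\end{equation}

The function $\Lg_{t_{j+1}}$ has an $r$-Lipschitz gradient. Its minimizer over
$\V_{j+1}$ is $x_{j+1}$, and its value at $x_j$ exceeds that minimum by
$\delta_j-\delta_{j+1}$. Hence
\[
\|g_j+(t_{j+1}-t_j)P_{j+1}\nabla F_2(x_j)\|\le\sigma_j .
\]
The vector $P_{j+1}\nabla F_2(x_j)$ has norm $q_j$. Its component in $\V_j$ has
norm $p_j$ and is orthogonal to $g_j$. The line it spans is therefore at distance
at least $\|g_j\|p_j/q_j$ from $g_j$. Using also $|t_{j+1}-t_j|\le r$, we find
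\begin{equation}\label{eq:two}
\|g_j\|\,p_j\le\sigma_jq_j,\qquad\|g_j\|\le\sigma_j+rq_j .
\end{equation}
Expanding $\Lg_{t_{j+1}}$ at $x_{j+1}$ and using convexity of $\Psi$ gives
$\delta_j-\delta_{j+1}\ge\frac1{2r}\|A(x_j-x_{j+1})\|^2$. Since $\|A\|\le1$, this
means that $\|\nabla F_2(x_j)-\nabla F_2(x_{j+1})\|\le\sigma_j$, and so
\begin{equation}\label{eq:three}
q_j\le p_{j+1}+\sigma_j .
\end{equation}

Now set $d=1/(28r^{3/2}\sqrt\kappa)$, $\theta_j=\sqrt{2rd\,\Phi_j}$ and
$\pi_j=1+p_j/\theta_j$. Note that $\theta_{j+1}\le\theta_j$. There are two cases.
\begin{itemize}
\item If $d_j\le d$, then \eqref{eq:glow} gives $\sigma_j\le\theta_j$ and
$\|g_j\|\ge7r\theta_j$. By \eqref{eq:two}, $q_j\ge7p_j$ and $q_j\ge6\theta_j$.
Thus $3(p_j+\theta_j)\le q_j\le p_{j+1}+\theta_j$, and $\pi_{j+1}\ge3\pi_j$.
\item If $d_j>d$, then $p_j\le q_j$, \eqref{eq:glow} and \eqref{eq:three} give
$\pi_j\le\pi_{j+1}+\sqrt{d_j/d}\le\pi_{j+1}\exp(d_j/d)$.
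\end{itemize}
In both cases $\log(\pi_{j+1}/\pi_j)+2d_j/d\ge1$. We sum over $j<k$ and use
$\pi_0\ge1$. Since $p_k\le\varepsilon\le\|b\|$, we have
$\pi_k\le(1+1/\sqrt{2d})\sqrt{\bar\Phi/\Phi_k}$. Therefore
\[
k\le\Big(\frac2d+\frac12\Big)\log\frac{\bar\Phi}{\Phi_k}+\frac1{\sqrt{2d}} .
\]
As $d\le1/28$, this gives $kd\le2.02\log(\bar\Phi/\Phi_k)+1/7$, and the theorem
follows.
\end{proof}

\section{The conjugate gradient rate}\label{sec:cg}
Near the solution, the inner products between residuals and errors form a matrix
whose inverse is tridiagonal, as they do for CG. We show that this matrix differs
from a compression of $H^{-1}$ by a term of rank one and a summable sequence of
terms of rank two. These perturbations change the error bound by a factor that
does not grow with the number of steps.

\subsection{Decay of a corner entry}
Fix $0<\lambda_-<\lambda_+$. Let $I=[1/\lambda_+,1/\lambda_-]$, let $w$ be half
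its length, and put
\[
\rho=\frac{\sqrt{\lambda_+/\lambda_-}-1}{\sqrt{\lambda_+/\lambda_-}+1},\qquad
\varphi(y)=\arcosh(1+y/w),\qquad G(s)=\varphi(\dist(s,I)).
\]
The function $\varphi$ is increasing and concave, and
\begin{equation}\label{eq:phi}
\varphi(y)\le\sqrt{2y/w},\qquad \exp\varphi(y)\le2+2y/w .
\end{equation}
The function $G$ is the Green function of $I$ on the real axis, and
$G(0)=\log(1/\rho)$. The arcsine probability measure $\omega$ on $I$ satisfies
\cite{ransford}
\begin{equation}\label{eq:pot}
\int\log|s-y|\,d\omega(s)=\log(w/2)+G(y)\qquad(y\in\R).
\end{equation}

\begin{lemma}\label{lem:corner}
Let $N\ge2$, $h_j\in\R$ and $\gamma_j>0$. If the $N\times N$ matrix
$K_{ij}=h_{\max(i,j)}/(\gamma_i\gamma_j)$ has eigenvalues $s_1,\dots,s_N$, then
\[
|K_{N1}|\le8w\rho^{N-2}\exp\sum_iG(s_i).
\]
\end{lemma}
\begin{proof}
Let $u(s)=((K-sI_N)^{-1})_{N1}$. We first show that
\begin{equation}\label{eq:u}
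|u(s)|=|K_{N1}|\,|s|^{N-2}\Big/\prod_i|s-s_i| .
\end{equation}
Put $h_{N+1}=0$. Then
$(h_{\max(i,j)})=U\operatorname{diag}(h_j-h_{j+1})U^T$, where $U$ is the upper
triangular matrix of ones. Since $U^{-1}$ is bidiagonal, $K^{-1}$ exists and is
tridiagonal for generic $h$. For a tridiagonal matrix $X$ we have
$|(X^{-1})_{N1}|=\prod_j|X_{j+1,j}|/|\det X|$. We apply this to $X=K^{-1}$ and to
$X=I_N-sK^{-1}$, whose inverse is $I_N+s(K-sI_N)^{-1}$. Dividing the two
identities gives \eqref{eq:u} for generic $h$, and continuity gives it for all $h$.

We may assume that $K_{N1}\ne0$. Integrating the logarithm of \eqref{eq:u} with
\eqref{eq:pot} gives
\[
|K_{N1}|=\frac{w^2}4\rho^{N-2}\exp\Big(\sum_iG(s_i)+\int\log|u|\,d\omega\Big).
\]
By the spectral theorem, $u(s)=\sum_ic_i/(s_i-s)$ with $\sum_i|c_i|\le1$. Boole's
equality \cite{loomis} states that, when all $c_i\ge0$, the set where such a sum
exceeds $y$ in modulus has length $2\sum_ic_i/y$. Separating the positive and
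negative $c_i$, we see that $\{w|u|>y\}$ has length at most $4w/y$. A set of
length $l$ has $\omega$-measure at most $\sqrt{l/w}$, the worst case being two
intervals at the ends of $I$. Hence
\[
\int\log(w|u|)\,d\omega\le\log4+\int_4^\infty2y^{-3/2}\,dy=\log4+2 ,
\]
and the lemma follows because $\exp(2)<8$.
\end{proof}

The inverse of $H$ under the linearized discrepancy constraint is
\[
S=H^{-1}-\frac{H^{-1}aa^TH^{-1}}{a^TH^{-1}a}.
\]
We also put $W=\exp\sum_{i=1}^nG(1/\lambda_i)$. Thus $W=1$ if
$[\lambda_-,\lambda_+]$ contains the spectrum of $H$.

\begin{lemma}\label{lem:gram}
Let $N\ge2$, and let $g_1,\dots,g_N$ be nonzero and mutually orthogonal. Suppose
that the vectors $e_j$ satisfy $g_j^Te_i=g_j^Te_j$ for $i<j$, and
$\|e_j-Sg_j\|\le\zeta_j\|g_j\|$. Then
\[
\frac{|g_N^Te_N|}{\|g_N\|\,\|g_1\|}\le8wW\rho^{N-2}
\exp\Big(\varphi(1/\lambda_n)+2\sum_j\varphi(2\zeta_j)\Big).
\]
\end{lemma}
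\begin{proof}
Let $K$ be the matrix of lemma~\ref{lem:corner} with $h_j=g_j^Te_j$ and
$\gamma_j=\|g_j\|$. Let $Q$ have the orthonormal columns $g_j/\gamma_j$. For
$j\ge i$,
\[
(K-Q^TSQ)_{ji}=\frac{g_j^T(e_i-Sg_i)}{\gamma_j\gamma_i}.
\]
By Bessel's inequality, the part of column $i$ on and below the diagonal has norm
at most $\zeta_i$. Writing $\uv_i$ for the unit vectors, we get by symmetry
\[
K=K_0-Y+\sum_iZ_i,\qquad K_0=Q^TH^{-1}Q,\qquad Z_i=y_i\uv_i^T+\uv_iy_i^T,
\qquad\|y_i\|\le\zeta_i .
\]
Here $Y\succeq0$ has rank at most one and norm at most $1/\lambda_n$. The positive
part $(Z_i)_+$ and the negative part $(Z_i)_-$ each have rank at most one and norm
at most $2\zeta_i$. Moreover,
\begin{align*}
K-\lambda_-^{-1}I_N&\preceq(K_0-\lambda_-^{-1}I_N)_++\textstyle\sum_i(Z_i)_+,\\
\lambda_+^{-1}I_N-K&\preceq(\lambda_+^{-1}I_N-K_0)_++Y+\textstyle\sum_i(Z_i)_- .
\end{align*}
Rotfel'd's inequality \cite[Chapter~IV]{bhatia} states that
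$\tr\varphi(X+X')\le\tr\varphi(X)+\tr\varphi(X')$ for $X,X'\succeq0$ when $\varphi$
is concave with $\varphi(0)=0$. Together with the monotonicity of eigenvalues it
gives
\[
\tr G(K)\le\tr G(K_0)+\varphi(1/\lambda_n)+2\sum_i\varphi(2\zeta_i).
\]
Cauchy interlacing, applied on each side of $I$, gives
$\tr G(K_0)\le\tr G(H^{-1})=\log W$. Now apply lemma~\ref{lem:corner}.
\end{proof}

\subsection{Inner Newton iterations}
Let $V$ be an orthonormal basis of $\V$. A \emph{projected Newton step} is a full
Newton step for the map $(y,\alpha)\mapsto(V^TF_1(Vy,\alpha),F_2(Vy))$. The
\emph{defect} of a pair with $x\in\V$ is $\|PF_1(x,\alpha)\|+|F_2(x)|$. If
$x\in\V$ and $E=E(x,\alpha)$ is small, then \eqref{eq:scale} gives
\begin{equation}\label{eq:Pa}
\|Pa\|\ge|a^Tx|/\|x\|\ge(\Psi_*-E)/(1+E)\gtrsim1 .
\end{equation}

\begin{lemma}\label{lem:newton}
Let $x\in\V$ and let $E=E(x,\alpha)$ be small. Then $\V$ is admissible, and the
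projected Newton steps from $(x,\alpha)$ are well defined. The Morozov pair, and
the result of any positive number of these steps, have error $O(E)$ and defect
$O(E^2)$.
\end{lemma}
\begin{proof}
The Jacobian has Lipschitz constant $O(1)$ where the error is at most $1$. At
$(x,\alpha)$ it differs by $O(E)$ from
\[
\begin{pmatrix}V^THV&-V^Ta\\a^TV&0\end{pmatrix}.
\]
The Schur complement of this matrix is
$a^TV(V^THV)^{-1}V^Ta\ge\|Pa\|^2\gtrsim1$, so its inverse has norm $O(1)$. The
initial residual is $O(E)$. By the Newton--Kantorovich theorem \cite{or}, the
iterates stay within $O(E)$ of $(x,\alpha)$ and converge to a root. This root is
the Morozov pair. Each step has length $O(E)$ and so leaves a defect $O(E^2)$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $x\in\V$, let $E=E(x,\alpha)$ be small, and let the defect be $O(E^{4/3})$.
Then $e=x-x_*$ and $g=(I_n-P)F_1(x,\alpha)$ satisfy
\[
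E\lesssim\|g\|\lesssim E,\qquad g^Te\gtrsim E^2,\qquad\|e-Sg\|\lesssim E^{4/3}.
\]
\end{lemma}
\begin{proof}
Taylor expansion gives $F_1=He-(\alpha-1)a+O(E^2)$ and $F_2=a^Te+O(E^2)$. Hence
\begin{equation}\label{eq:lin}
g=He-(\alpha-1)a+O(E^{4/3}),\qquad a^Te=O(E^{4/3}).
\end{equation}
Applying $P$ and using \eqref{eq:Pa} gives $|\alpha-1|\lesssim\|e\|+E^{4/3}$, and
so $E\lesssim\|e\|$. Then $g^Te=e^THe+O(E^{7/3})\gtrsim E^2$. With \eqref{eq:lin}
this also gives both bounds on $\|g\|$. The last bound follows from
\eqref{eq:lin}, from $Sa=0$, and from
$SHe=e-H^{-1}a\,(a^Te)/(a^TH^{-1}a)$.
\end{proof}

\begin{theorem}\label{thm:local}
Assume (A1)--(A3). Let $\V_0\subset\V_1\subset\cdots$, $x_j\in\V_j$ and
$F_1(x_j,\alpha_j)\in\V_{j+1}$. Let $(x_{j+1},\alpha_{j+1})$ be either the Morozov
pair of $\V_{j+1}$, or the result of one or more projected Newton steps in
$\V_{j+1}$ from $(x_j,\alpha_j)$. Write $E_j=E(x_j,\alpha_j)$. There are absolute
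constants $C$ and $C'$ such that the following holds if $E_0\le\Gamma^{-C'}$.
\begin{enumerate}
\item[(a)] For all $k\ge0$ we have $E_k\le\Gamma^C\rho_*^kE_0$.
\item[(b)] Suppose that all the pairs are Morozov pairs. Let
$\lambda_n\le\lambda_-\le\lambda_1$ and $\lambda_+\ge2\lambda_-$, and let $n_+$
eigenvalues of $H$ exceed $\lambda_+$. Then for all $k\ge0$
\[
E_k\le\Gamma^C\rho^{\,k-n_+}E_0\prod_{\lambda_i<\lambda_-}\frac{8\lambda_-}{\lambda_i}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By lemma~\ref{lem:newton}, if some $E_j$ vanishes then so do all later ones. We
may therefore assume that the errors are positive. For (a) we take
$\lambda_-=\lambda_n$ and $\lambda_+=\kappa_*\lambda_n$, so that $\rho=\rho_*$ and
$W=1$. In both parts $\rho\ge1/6$ and $1/4\le w\le\kappa$.

Consider indices $i\le j\le k$ for which the defects are $O(E_j^{4/3})$ and
$\sum_{j=i}^kE_j^{1/6}$ is small. Put $e_j=x_j-x_*$ and
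$g_j=(I_n-P_j)F_1(x_j,\alpha_j)$. Then $g_j\in\V_{j+1}$ and $g_j\perp\V_j$. So the
$g_j$ are mutually orthogonal, and $g_j$ is orthogonal to $e_l-e_j=x_l-x_j$ for
$l<j$. By lemma~\ref{lem:lin}, lemma~\ref{lem:gram} applies with
$\zeta_j\lesssim E_j^{1/3}$, and its left hand side is $\gtrsim E_k/E_i$. By
\eqref{eq:phi}, $\sum_j\varphi(2\zeta_j)\le1$ and
$\exp\varphi(1/\lambda_n)\lesssim1$. Consequently,
\begin{equation}\label{eq:window}
E_k\le BW\rho^{k-i}E_i
\end{equation}
for some $1\le B\lesssim1$. The case $k=i$ is trivial. We choose $B$ so that
lemma~\ref{lem:newton} also gives $E_{j+1}\le BE_j$ when $E_j$ is small.

To prove (a), call $j$ a \emph{drop} if $j=0$ or $E_j<E_{j-1}^{3/2}$. At any other
index the defect is $O(E_{j-1}^2)=O(E_j^{4/3})$. Put $D=6B^2$. We show by
induction that $E_j\le D\rho^jE_0$ for all $j$, and that $E_j\le\rho^jE_0$ at every
drop. Suppose that this holds for $j<k$, where $k\ge1$. Since $E_k\le BE_{k-1}$ and
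$1-\rho_*\gtrsim1$, the sum $\sum_{j\le k}E_j^{1/6}$ is $O(E_0^{1/6})$, which is
small. If $k$ is a drop, then
\[
E_k\le(DE_0)^{1/2}D\rho^{k-1}E_0\le\rho^kE_0 .
\]
Otherwise, let $j$ be the last drop before $k$. Then \eqref{eq:window} with
$i=j+1$ gives $E_k\le B^2\rho^{k-j-1}E_j\le D\rho^kE_0$. This proves (a).

In (b) all defects vanish, and $\sum_jE_j^{1/6}$ is small by (a). So
\eqref{eq:window} holds with $i=0$. An eigenvalue above $\lambda_+$ contributes at
most $\exp G(0)=1/\rho$ to $W$. By \eqref{eq:phi} and $w\ge1/(4\lambda_-)$, an
eigenvalue $\lambda_i<\lambda_-$ contributes at most $8\lambda_-/\lambda_i$.
\end{proof}

Part (b) says that each large outlying eigenvalue costs one step, as it does for
CG \cite{al}.

\begin{corollary}\label{cor:gks}
Assume (A1)--(A3), and let $r$ be such that $1/r\le\alpha_k/\alpha_*\le r$
throughout algorithm~\ref{alg:gks}. For any $z\in\V_0$ with $F_2(z)<0$ one can take
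\[
r=\max\left\{\frac{F_2(0)}{\alpha_*\Psi_*},\ \frac{\alpha_*\Psi(z)}{|F_2(z)|}\right\}.
\]
Then \eqref{eq:main} holds with $k_0\le Cr^{3/2}\sqrt\kappa\,\log(r\Gamma)$.
\end{corollary}
\begin{proof}
The value of $r$ comes from \eqref{eq:range}. By theorem~\ref{thm:global} and
lemma~\ref{lem:pair}, the error is small at some step $k_0$ of the stated size.
Apply theorem~\ref{thm:local}(a) from that step. We take the error at step $k_0$
small enough to absorb the factor $\Gamma^C$.
\end{proof}

\subsection{Remarks}
The corollary uses strong convexity only on the set $\{T\le T(x_0)\}$, which
contains all the iterates. It therefore covers the smoothed $\ell_p$ and total
variation regularizers of \cite{cv},
\[
\Psi(x)=\frac1p\sum_i\Big(\big((Lx)_i^2+\beta\big)^{p/2}-\beta^{p/2}\Big),
\qquad1\le p\le2,\quad\beta>0,
\]
when (A2) holds and $A$ and $L$ have no common null vector. In that case $T$ is
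coercive and has a positive definite Hessian everywhere, and $\mu$ is its modulus
on that set.

Any fixed positive definite preconditioner $RR^T$ may be applied to the residual
before it is added to the subspace. This is the same algorithm for $AR$ and
$\Psi(R\,\cdot)$, so the results hold with $R^THR$ in place of $H$. The
preconditioner does not have to preserve a shift structure, which is what forces
$R=L^{-1}$ in the reduction to standard form.

\section{Safeguarded method}\label{sec:safe}
Algorithm~\ref{alg:gks} needs an admissible subspace, and $r$ can be large if that
subspace only just meets the discrepancy. Both problems disappear if we approach
the parameter along the projected discrepancy curve and stop as soon as that curve
is no longer reliable. The following test tells us when it is.

\begin{lemma}\label{lem:cert}
Suppose that $\alpha>0$ and
$\|F_1(x,\alpha)\|\le\alpha\|\nabla\Psi(x)\|/(4\sqrt\kappa)$. If $F_2(x)\ge0$, then
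$\alpha\ge\alpha_*/2$. If $F_2(x)\le0$, then $\alpha\le2\alpha_*$.
\end{lemma}
\begin{proof}
Let $t=1/\alpha$, $g=\nabla\Lg_t(x)$ and $e=x-x_*$. Then
\begin{equation}\label{eq:split}
\nabla T(x)=g+(1-t)\nabla F_2(x)=g/t+(1-1/t)\nabla\Psi(x).
\end{equation}
We may assume that $t>1$ in the first case and that $t<1$ in the second. In the
first case convexity gives $\nabla F_2(x)^Te\ge0$. In the second, convexity and
\eqref{eq:feas} give $\nabla\Psi(x)^Te\ge0$. In both cases
$\nabla T(x)^Te\le g^Te/\min\{1,t\}$.

The number $\nabla T(x)^Te$ is at least $\mu\|e\|^2$ by strong convexity, and at
least $\|\nabla T(x)\|^2$ by cocoercivity. It is therefore at least their
geometric mean, and $\|\nabla T(x)\|\le\sqrt\kappa\,\|g\|/\min\{1,t\}$. Now
\eqref{eq:split} gives
\[
|t-1|\,\|\nabla\Psi(x)\|\le t\|\nabla T(x)\|+\|g\|
\le2\sqrt\kappa\max\{1,t\}\|g\|\le\tfrac12\max\{1,t\}\|\nabla\Psi(x)\|.
\]
If $\nabla\Psi(x)=0$, then $g=0$ and $x=x_*$, which contradicts $a\neq0$. So
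$1/2\le t\le2$.
\end{proof}

Since $\kappa$ is unknown, we use a tolerance that decreases with $k$. A pair is
called \emph{resolved} at step $k$ if
\[
\|F_1(x,\alpha)\|\le\frac{\alpha\|\nabla\Psi(x)\|}{k+2}.
\]
This leads to algorithm~\ref{alg:safe}. Its only inputs besides the problem are
$\|A\|^2$ and $\ell$. Upper bounds may be used, provided that $M$ is defined with
them. The inner loop needs no further products with $A$ or $A^T$.

\begin{algorithm}[ht]
\caption{Safeguarded GKS}\label{alg:safe}
\begin{algorithmic}[1]
\State $\V_0=\{0\}$ and $\bar\alpha=\|A\|^2/\ell$.
\For{$k=0,1,\dots$}
\If{$\V_k$ has a Morozov pair and this pair is resolved}
\State Select the Morozov pair.
\Else
\State $\alpha=\bar\alpha$. Set $c=1/2$ if $F_2(x_{\V_k}(\alpha))>0$, and $c=2$ otherwise.
\While{$(x_{\V_k}(\alpha),\alpha)$ is resolved and $F_2(x_{\V_k}(\alpha))$ has its initial sign}
\State $\alpha\leftarrow c\alpha$. \Comment{zero counts as negative}
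\EndWhile
\State Select $(x_{\V_k}(\alpha),\alpha)$ if it is not resolved, and the Morozov pair otherwise.
\EndIf
\State Call the selected pair $(x_k,\alpha_k)$ and set $\V_{k+1}=\V_k+\spn\{F_1(x_k,\alpha_k)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The inner loop terminates. Indeed, $x=x_\V(\alpha)$ satisfies
$\alpha\Psi(x)\le\frac12\|b\|^2$. By \eqref{eq:feas}, $F_2(x)$ is therefore
positive for large $\alpha$. As $\alpha\to0$ we have
$\alpha^2\|\nabla\Psi(x)\|^2\le2\ell\alpha^2\Psi(x)\to0$. On the other hand,
$\|\nabla F_2\|$ is bounded away from zero on $\{F_2>0\}$, because $F_2$ is a
quadratic with a negative minimum. So pairs with $F_2>0$ are eventually not
resolved. If the loop ends at a resolved pair, then the sign has changed, and by
continuity the Morozov pair exists with its parameter between the last two values
of $\alpha$.

\begin{theorem}\label{thm:safe}
Assume (A1)--(A3). Let $J=1+|\log_2(\alpha_*/\bar\alpha)|$ and take
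$\Gamma\ge2^J$. There is an index
\[
k_0\le CJ\sqrt\kappa\,\log\Gamma
\]
such that algorithm~\ref{alg:safe} selects the Morozov pair at every step
$k\ge k_0$, and $E_k\le\rho_*^{\,k-k_0}$ for all such $k$.
\end{theorem}
\begin{proof}
Let $k_1=\lceil4\sqrt\kappa\,\rceil$ and $\bar t=1/\bar\alpha$. From step $k_1$
on, lemma~\ref{lem:cert} applies to every resolved pair. In terms of $t=1/\alpha$,
the inner loop can only double $t$ when $t\le2$, and it can only halve $t$ when
$t\ge1/2$. It therefore visits at most $J+4$ values, all of which satisfy
\begin{equation}\label{eq:levels}
\min\{\bar t,1/4\}\le t\le\max\{\bar t,4\}.
\end{equation}
A Morozov pair selected on line~4 has $1/2\le t\le2$. One selected on line~10 lies
between two resolved pairs with parameters $t'$ and $2t'$, where $F_2>0$ at $t'$
and $F_2\le0$ at $2t'$. Then $t'\le2$ and $2t'\ge1/2$. So every Morozov pair
selected from step $k_1$ on has $1/4\le t\le4$.

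Next we count the other steps. Fix one of the values $t$ in \eqref{eq:levels}.
Then $t$ and $1/t$ are $O(1)$. Using $\ell=\bar t\|A\|^2$ and $\ell+\|A\|^2=1$, we
see that the condition number of $\Lg_t$ is at most
\[
\frac{\ell+t\|A\|^2}{\mu\min\{1,t\}}\le4\kappa .
\]
Suppose that a pair $(x,1/t)$ is not resolved at some step $j\le k$. Then
$g=\nabla\Lg_t(x)$ satisfies $\|\nabla\Psi(x)\|\le(k+2)\|g\|$. By \eqref{eq:scale}
and \eqref{eq:split},
\[
1\lesssim\|a\|\le\|\nabla\Psi(x)\|+\|x-x_*\|
\le\|\nabla\Psi(x)\|+\kappa\|\nabla T(x)\|\lesssim(k+2)\|g\|.
\]
We apply lemma~\ref{lem:fixed} to the subsequence of steps that select an
unresolved pair with this $t$ in the inner loop. Since
$\Lg_t(0)-\min\Lg_t\le\frac t2\|b\|^2\lesssim1$, there are at most
$C\sqrt\kappa\log(\Gamma(k+2))$ such steps up to step $k$.

Thus all but $CJ\sqrt\kappa\log(\Gamma(k+2))$ of the steps $0,\dots,k$ have index
at least $k_1$ and select a Morozov pair. Because $J,\kappa\le\Gamma$, at least
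$k/2+1$ steps are of this kind once $k\ge C'J\sqrt\kappa\log\Gamma$. We apply
theorem~\ref{thm:global} with $r=4$ to this subsequence. As $\delta$ does not
increase when the subspace grows, we get
\[
\delta(\V_k)\lesssim\exp\big(-k/(960\sqrt\kappa)\big).
\]
By lemma~\ref{lem:pair}, after $C'$ is increased, the Morozov pair of $\V_k$ has a
small error $E\lesssim\exp(-k/(1920\sqrt\kappa))$. This pair satisfies
$\|F_1\|\lesssim E$ and $\alpha\|\nabla\Psi(x)\|\gtrsim1$. After a further increase
of $C'$ it is resolved for every such $k$, and so it is selected.
Theorem~\ref{thm:local}(a) now gives the bound as in corollary~\ref{cor:gks}.
\end{proof}

Since $\log(1/\rho_*)\ge2/\sqrt{\kappa_*}$, for the general form we have
$E_k\le\tau<1$ as soon as
\[
k\ge\tfrac12\sqrt{\kappa_*}\log(1/\tau)+C\sqrt{\kappa_*}\log^2\Gamma .
\]

\section{Reference methods}\label{sec:ref}

\subsection{Projected methods for inverse problems}
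For the standard form, the method of \cite{sv} was developed in \cite{csv} into a
convergent line search method with one Newton step per Krylov step. Related
methods are given in \cite{gsl,li}. In this setting the subspace does not depend
on the parameter. The same is true for the Lanczos method for trust region
problems, whose rates \cite{cd,zsl} rest on polynomial approximation.

GKS for the general form is due to Lampe, Reichel and Voss \cite{lrv}. It has been
combined with reweighting for $\ell_p$ problems \cite{lmrs}, and a convergent
limited memory variant of that scheme is given in \cite{pdk}. Cornelis and
Vanroose \cite{cv} apply projected Newton steps in these subspaces for general
$\Psi$. They observe that the projected matrix becomes nearly tridiagonal once the
parameter settles. Lemma~\ref{lem:gram} turns a structure of this kind into an
error bound.

\subsection{First order methods and perturbed CG}
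Problem \eqref{eq:tm} is the optimality system of a convex program with one
constraint. Xu \cite{xu} and Zhang and Lan \cite{zl} construct first order methods
for such programs whose complexity is close to, or of the same order as, that of
the unconstrained problem. Their linear rates assume a strongly convex objective,
which $\frac12\|Lx\|^2$ is not when $L$ has a null space. They do not give the CG
factor. A Newton method with inner Krylov solves can be tuned to approach that
factor locally, but it restarts the inner solver at every outer step, and the
number of outer steps grows with the accuracy. The delay in \eqref{eq:main} does
not.

Some ideas in section~\ref{sec:cg} have precedents. Ovtchinnikov \cite{ov} proved
estimates of CG type for the generalized Davidson method, which also expands a
subspace by a residual with a changing parameter. Greenbaum \cite{g89} analysed a
perturbed recurrence through an exact one for a nearby matrix. When all $s_i$ lie
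in $I$, lemma~\ref{lem:corner} is essentially the decay estimate of Demko, Moss and
Smith \cite{dms}. Charging the other eigenvalues through the Green function is in
the spirit of the sum rules for Jacobi matrices \cite{ks}.

\section{Examples}\label{sec:ex}
We write $\K_k=\K_k(A^TA,A^Tb)$ for the Krylov subspace and
$\|x\|_H^2=x^THx$.

\subsection{The factor is sharp}
For the standard form, algorithm~\ref{alg:safe} has $\V_k\subset\K_k$. The
classical worst case for CG \cite{g79} then shows that $\rho_*$ cannot be replaced
by a smaller number in theorem~\ref{thm:safe}.

\begin{proposition}
For every $\kappa_*\ge2$ and $k\ge1$ there is a standard form problem with this
$\kappa_*$, for which $\Gamma=8\kappa_*$ is allowed in theorem~\ref{thm:safe}, and
for which every $x\in\K_k$ satisfies $\|x-x_*\|_H\ge\rho_*^k\|x_*\|_H$.
\end{proposition}
\begin{proof}
Let $\lambda_1,\dots,\lambda_{k+1}$ be the extremal points of the Chebyshev
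polynomial of degree $k$ on $[2,2\kappa_*]$. Let $l_i$ be the values at $0$ of the
corresponding Lagrange polynomials. They alternate in sign, so
$\Sigma=\sum_i|l_i|$ is the modulus of the Chebyshev polynomial at $0$, and
$\Sigma\le\rho_*^{-k}$. Take
\[
H=\operatorname{diag}(\lambda_i),\quad A=(H-I_{k+1})^{1/2},\quad
(x_*)_i=\sqrt{|l_i|/\lambda_i},\quad b=A^{-1}Hx_*,
\]
with $\alpha_*=1$ and $\varepsilon=\|Ax_*-b\|$. Then $M=2\kappa_*$, $\mu=2$ and
$\|b\|^2\le4\kappa_*\|x_*\|^2$, which gives the value of $\Gamma$. If $x\in\K_k$,
then $x_*-x=p(H)x_*$ for a polynomial of degree at most $k$ with $p(0)=1$. By the
Cauchy--Schwarz inequality,
\[
1=\sum_il_ip(\lambda_i)\le\sqrt\Sigma\,\|x-x_*\|_H .
\]
Since $\|x_*\|_H^2=\Sigma$, the result follows.
\end{proof}

\subsection{Starting with LSQR}
A natural way to find an admissible subspace for algorithm~\ref{alg:gks} is to
expand with $\alpha=0$ until the discrepancy can be met. This produces the LSQR
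subspaces $\K_k$. It can be slow even when the regularized problem is well
conditioned.

\begin{proposition}
For every $0<s\le1/2$ there is a general form problem with $\kappa\le5$ for which
$\K_k$ is admissible only if $k+1>s^{-4/5}$, while algorithm~\ref{alg:safe}
reaches $E_k\le\tau<1$ within $C(\log(1/s)+\log(1/\tau))$ steps.
\end{proposition}
\begin{proof}
Take $n\ge s^{-4/5}$, and define $A\in\R^{(n+1)\times n}$ by
$(Ax)_i=x_i-x_{i-1}$ with $x_0=x_{n+1}=0$. Let $b=A\uv_1$,
$L=\operatorname{diag}(s,1,\dots,1)$ and $\alpha_*=1$. Since $\|Ax\|^2\ge x_1^2$,
we have $H\succeq I_n$, and $M\le5$. The Tikhonov solution is
$x_*=\uv_1-s^2H^{-1}\uv_1$. We set
$\varepsilon=\|Ax_*-b\|=s^2\|AH^{-1}\uv_1\|\le s^2$. Then $\Psi_*\ge s^2/4$ and
$J\le3$, and we can take $\Gamma=C/s^2$. Theorem~\ref{thm:safe} gives the second
claim.

For the first claim we may assume that $k<n$. Every $x\in\K_k$ has the form
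$A^TAy$ with $y$ supported on the first $k$ coordinates. For $v=(1,2,\dots,n)^T$,
the first $n-1$ entries of $A^TAv$ vanish, so $v^Tx=0$. The vector $x-\uv_1$ is
supported on the first $k+1$ coordinates, and each of its entries is at most
$\sqrt{k+1}\,\|Ax-b\|$ in modulus. Hence
\[
1=|v^T(x-\uv_1)|\le(k+1)^{5/2}\|Ax-b\| ,
\]
and $\|Ax-b\|<\varepsilon\le s^2$ forces $k+1>s^{-4/5}$.
\end{proof}

\section{Conclusions \& remarks}\label{sec:concl}
Under (A1)--(A3), solving for the solution and the parameter together in a
residual-generated subspace obeys the CG bound for the final parameter, after a
delay that is independent of the tolerance. The shift invariance of Krylov
subspaces is not needed for this, and $L$ never has to be inverted. Near the
solution the factor is the same whether one takes a single Newton step in each
subspace or solves the projected system exactly.

The results count subspace expansions. They do not count the work on the projected
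problems or the storage of the basis, and they assume exact arithmetic. The
statement about single Newton steps is local and concerns full steps, so it does
not cover the line search of \cite{cv}. Theorem~\ref{thm:safe} needs (A3) on the
whole space, and none of the results covers a nonsmooth $\Psi$. We do not know
whether the factor $J$ in $k_0$ can be removed, or whether the same additive bound
can be achieved with a basis of bounded size.

\begin{thebibliography}{99}\small
\bibitem{al} O. Axelsson and G. Lindskog, On the rate of convergence of the
preconditioned conjugate gradient method, Numer. Math. 48 (1986).
\bibitem{bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{cd} Y. Carmon and J. C. Duchi, Analysis of Krylov subspace solutions of
regularized nonconvex quadratic problems, NeurIPS, 2018.
\bibitem{csv} J. Cornelis, N. Schenkels and W. Vanroose, Projected Newton method
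for noise constrained Tikhonov regularization, arXiv:1910.08432.
\bibitem{cv} J. Cornelis and W. Vanroose, Projected Newton method for noise
constrained $\ell_p$ regularization, arXiv:2005.02687.
\bibitem{dms} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of
band matrices, Math. Comp. 43 (1984).
\bibitem{dt} Y. Drori and A. B. Taylor, Efficient first-order methods for convex
minimization: a constructive approach, Math. Program. 184 (2020).
\bibitem{gsl} S. Gazzola and M. Sabat\'e Landman, Adaptive regularization
parameter choice rules for large-scale problems, arXiv:1907.05666.
\bibitem{g79} A. Greenbaum, Comparison of splittings used with the conjugate
gradient algorithm, Numer. Math. 33 (1979).
\bibitem{g89} A. Greenbaum, Behavior of slightly perturbed Lanczos and
conjugate-gradient recurrences, Linear Algebra Appl. 113 (1989).
\bibitem{ks} R. Killip and B. Simon, Sum rules for Jacobi matrices and their
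applications to spectral theory, Ann. of Math. 158 (2003).
\bibitem{kdg} I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when
subspace optimization accelerates without the strong convexity parameter,
arXiv:2611.00727.
\bibitem{lrv} J. Lampe, L. Reichel and H. Voss, Large-scale Tikhonov
regularization via reduction by orthogonal projection, Linear Algebra Appl. 436
(2012).
\bibitem{lmrs} A. Lanza, S. Morigi, L. Reichel and F. Sgallari, A generalized
Krylov subspace method for $\ell_p$-$\ell_q$ minimization, SIAM J. Sci. Comput. 37
(2015).
\bibitem{li} H. Li, Projected Newton method for large-scale Bayesian linear
inverse problems, arXiv:2403.01920.
\bibitem{loomis} L. H. Loomis, A note on the Hilbert transform, Bull. Amer. Math.
Soc. 52 (1946).
\bibitem{morozov} V. A. Morozov, Methods for Solving Incorrectly Posed Problems,
Springer, 1984.
\bibitem{or} J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear
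Equations in Several Variables, Academic Press, 1970.
\bibitem{ov} E. Ovtchinnikov, Convergence estimates for the generalized Davidson
method for symmetric eigenvalue problems II: the subspace acceleration, SIAM J.
Numer. Anal. 41 (2003).
\bibitem{pdk} M. Pasha, E. de Sturler and M. Kilmer, A provably convergent MM-GKS
variant for large-scale inverse problems, arXiv:2609.17229.
\bibitem{ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge
University Press, 1995.
\bibitem{sv} N. Schenkels and W. Vanroose, Projected Newton method for a system of
Tikhonov-Morozov equations, arXiv:1809.01627.
\bibitem{xu} Y. Xu, First-order methods for problems with $O(1)$ functional
constraints can have almost the same convergence rate as for unconstrained
problems, arXiv:2010.02282.
\bibitem{zsl} L.-H. Zhang, C. Shen and R.-C. Li, On the generalized Lanczos
trust-region method, SIAM J. Optim. 27 (2017).
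\bibitem{zl} Z. Zhang and G. Lan, Solving convex smooth function constrained
optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
\end{thebibliography}
\end{document}
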